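# A Short Proof of Variable Selection by RIVAL

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bai, Li and Kump showed that, for orthogonal regressors and a large but fixed number of data points, the reweighted Lasso algorithm RIVAL finds the relevant variables in finitely many iterations. This note derives their theorem from one inequality, which compares the Lasso cost of the current iterate with that of the true parameter. The problem is not split into coordinates and no Lasso problem is solved. As a result, the orthogonality assumption can also be dropped.

## I. INTRODUCTION

This note concerns variable selection in the linear system

$$y_n=X_n\beta^*+v_n. \tag{1}$$

Here $X_n\in\mathbb R^{n\times p}$ is a deterministic regressor matrix, and the entries of $v_n=(v(1),\dots,v(n))^T$ are iid with mean zero and variance $\sigma^2<\infty$. The vector $\beta^*\in\mathbb R^p$ is fixed and unknown. The goal is to find its support, which after relabelling is

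$$A^*=\{j:\beta_j^*\ne0\}=\{1,\dots,d\},\qquad 1\le d\le p.$$

Given weights $w_j>0$ and a parameter $\lambda_n>0$, Lasso [10] minimizes

$$J(\beta)=\|y_n-X_n\beta\|^2+\lambda_n\sum_{j=1}^p w_j|\beta_j|, \tag{2}$$

where $\|\cdot\|$ is the 2-norm.

With fixed weights, recovery of $A^*$ depends on the irrepresentable condition [13]. Adaptive Lasso [14] avoids this condition by estimating the weights, and the reweighting is iterated in [2], [4]. Multistage procedures with other weight rules are analyzed in [6], [8], [12], and an undamped scalar iteration is described in detail in [9]. RIVAL (Removing Irrelevant Variables Amidst Lasso Iterations) uses damped reciprocal weights and discards a variable once its estimate is zero. It is studied for non-negative coefficients in [7], and for coefficients of either sign by Bai, Li and Kump [1].

The proof in [1] uses orthogonality to split (2) into scalar problems, which are solved explicitly. One lemma shows that the weights of irrelevant variables drift upward. A second confines the weights of relevant variables to an interval determined by a root of a quadratic. The hypotheses of the two lemmas must then be met simultaneously.

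We keep the plan of [1], that relevant weights stay bounded while irrelevant weights grow, but obtain both facts at once. If $t$ is the suitably scaled estimation error and $\bar w_j$ are the normalized weights, then $J(\beta)\le J(\beta^*)$ gives

$$t^2+\sum_{j>d}\bar w_j|\beta_j|\le t.$$

Thus $t\le1$, which protects the relevant variables. Also, the sum is at most $1/4$, so for an irrelevant variable the proposed new weight $1/|\beta_j|$ is at least four times the old one.

The tools are standard. The comparison with $\beta^*$ is the "basic inequality" of Lasso theory [3, Ch. 6], and error bounds are carried from stage to stage in [6], [8], [12]. The observation that a nonzero coordinate must have a bounded weight is used in [11, Theorem 2.4]. A related pattern, an invariant region together with contraction of the irrelevant coefficients, appears for reweighted ridge regression in [5]. The contribution here is to read the growth of the RIVAL weights directly from the penalty term of the basic inequality. No result from these references is assumed in the proof.

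## II. RIVAL ALGORITHM

We recall the algorithm of [1] before stating the theorem.

**RIVAL algorithm:** Suppose $C_n=\frac1nX_n^TX_n>0$, and let $\xi_j$ be the 2-norm of the $j$th column of $C_n$. Fix step sizes $0\le q(k)\le1$ with $\sum_k q(k)=\infty$.

*Step 1:* Start with $k=1$ and $\bar w_j(1)=1$ for every $j$.

*Step 2:* Let $\beta(k)$ minimize (2) with weights $w_j(k)=\xi_j\bar w_j(k)$, with all previously removed coordinates held at zero.

*Step 3:* If $\beta_j(k)=0$, remove variable $j$ permanently. Its weight no longer matters and is left unchanged. Otherwise put

$$\bar w_j(k+1)=\frac{q(k)}{|\beta_j(k)|}+(1-q(k))\,\bar w_j(k). \tag{3}$$

*Step 4:* Increase $k$ by one and return to Step 2.

The minimizer in Step 2 exists and is unique because $C_n>0$. Write $A(k)=\{j:\beta_j(k)\neq0\}$.

**Theorem 2.1:** Suppose that $\lambda_n\to\infty$ and $n/\lambda_n\to\infty$. Suppose also that, for some constants $0<\alpha_1\le\alpha_2$ and all large $n$,

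$$\alpha_1I\le C_n\le\alpha_2I. \tag{4}$$

Then there are constants $0<\eta_1<\eta_2<\infty$, an integer $n_0$, and events $E_n$ with $P(E_n)\to1$ for which the following holds. For each $n\ge n_0$ there is an integer $k_0$ such that, on $E_n$ and for all $k\ge k_0$,

$$\eta_1\le|\beta_j(k)|\le\eta_2\quad(j\le d),\qquad \beta_j(k)=0\quad(j>d).$$

In particular, $A(k)=A^*$ for all $k\ge k_0$.

The proof is in the Appendix. Some comments on the statement follow.

- Theorem 2.1 of [1] is the case $C_n=\mathrm{diag}(\xi_1,\dots,\xi_p)>0$, where (4) holds with $\alpha_1=\min_j\xi_j$ and $\alpha_2=\max_j\xi_j$. If the $\xi_j$ vary with $n$, then (4) is the uniformity assumed in [1, Lemma 5.1].

- The theorem in [1] leaves the probabilistic qualification implicit. The appendix there speaks of convergence in probability, and the last step of its proof needs a bound of order $\sqrt{n\lambda_n}$ on entries of $X_n^Tv_n$. Example 2 below shows that the qualification is necessary. Along any noise realization with $\|X_n^Tv_n\|=o(\sqrt{n\lambda_n})$, our event $E_n$ occurs for all large $n$, and the conclusion holds exactly as worded in [1].

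- The proof shows that $k_0$ can be any integer with
$$\prod_{i=1}^{k_0-1}\bigl(1+3q(i)\bigr)>3\sqrt{n/\lambda_n}. \tag{5}$$
For a constant step size, $O(\log(n/\lambda_n))$ iterations therefore suffice.

- The proof also gives $\|\beta(k)-\beta^*\|\le\sqrt{\lambda_n/n}$ on $E_n$ for every $k$. Hence the iterates are consistent without a least squares refit.

## III. EXAMPLES

Two examples indicate the scope of the theorem. Neither is used in its proof.

*Example 1 (correlated regressors):* The benchmark models simulated in [1] have Gaussian regressors with correlations $0.5^{|i-j|}$, so they are not orthogonal. If the rows are iid and independent of the noise, then $C_n$ converges almost surely to a positive definite matrix. Thus (4) holds, and Theorem 2.1 applies conditionally on the regressors. This concerns deterministic $\lambda_n$, rather than the cross-validated values used in those simulations.

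*Example 2 (an exceptional event is unavoidable):* Let $\beta^*=(1,0)^T$ and $\lambda_n=n^{2/3}/2$. For $n\ge2$, let $X_n$ have columns $\sqrt n\,e_1$ and $\sqrt n\,e_n$, so that $C_n=I$. Take symmetric noise with $P(|v(i)|\ge x)=x^{-3}$ for $x\ge1$, which has variance 3. Put $s=n^{-1/6}/2$. Until the second variable is removed,

$$|\beta_2(k)|=\max\{|v(n)|/\sqrt n-s^2\bar w_2(k),\,0\}.$$

Suppose $|v(n)|\ge n^{1/3}$, that is, $|v(n)|/\sqrt n\ge2s$. Then $\bar w_2(k)\le1/s$ implies $|\beta_2(k)|\ge s$, and hence $\bar w_2(k+1)\le1/s$. Since $\bar w_2(1)=1\le1/s$, the irrelevant variable is never removed.

The events $\{|v(n)|\ge n^{1/3}\}$ are independent and have probabilities $1/n$. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur. So even for orthogonal regressors, and even with a random $n_0$, the theorem would be false without the events $E_n$.

## IV. CONCLUDING REMARKS

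One comparison of costs replaces the coordinate decomposition and both scalar lemmas of [1]. It also establishes the result for all uniformly well-conditioned regressors, an extension of the kind that [1] suggested on the evidence of simulations. A data-driven choice of $\lambda_n$ is not treated here.

## V. APPENDIX

Put

$$\eta_1=\min\{1,\tfrac12|\beta_1^*|,\dots,\tfrac12|\beta_d^*|\},\qquad \eta_2=\|\beta^*\|+1,\qquad r=\sqrt{\lambda_n/n}.$$

Choose $n_0$ so that (4) holds and $r\le\eta_1$ for all $n\ge n_0$. For such $n$, (4) gives $\alpha_1\le\xi_j\le\alpha_2$. Define

$$L_n=2\|X_n^Tv_n\|+\lambda_n\alpha_2\sqrt d/\eta_1,\qquad E_n=\{L_n\le\alpha_1\sqrt{n\lambda_n}\}.$$

**Lemma 5.1:** Let $n\ge n_0$. On $E_n$, for every $k\ge1$,

$$\|\beta(k)-\beta^*\|\le r,\qquad \sum_{j>d}\bar w_j(k)|\beta_j(k)|\le\tfrac14. \tag{6}$$

*Proof:* We use induction on $k$, with the hypothesis that each variable $j\le d$ is still present at stage $k$ and has $\bar w_j(k)\le1/\eta_1$. This is true for $k=1$.

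Under this hypothesis $\beta^*$ is admissible in Step 2, so $J(\beta(k))\le J(\beta^*)$. With $h=\beta(k)-\beta^*$, expanding the square gives

$$\|X_nh\|^2+\lambda_n\sum_{j>d}w_j(k)|\beta_j(k)|\ \le\ 2v_n^TX_nh+\lambda_n\sum_{j\le d}w_j(k)|h_j|\ \le\ L_n\|h\|.$$

The first step uses $|\beta_j^*|-|\beta_j(k)|\le|h_j|$. The second uses Cauchy–Schwarz and $w_j(k)\le\alpha_2/\eta_1$ for $j\le d$.

Divide by $\alpha_1\lambda_n$ and set $t=\|h\|/r$. Since $\|X_nh\|^2\ge\alpha_1n\|h\|^2$ and $w_j(k)\ge\alpha_1\bar w_j(k)$, on $E_n$ we obtain

$$t^2+\sum_{j>d}\bar w_j(k)|\beta_j(k)|\le t.$$

Hence $t\le1$, and the sum is at most $t-t^2\le\frac14$. This is (6).

For $j\le d$ it follows that $|\beta_j(k)|\ge2\eta_1-r\ge\eta_1$. So variable $j$ is kept, and by (3) its next weight $\bar w_j(k+1)$ is a convex combination of two numbers not exceeding $1/\eta_1$. The hypothesis therefore holds at stage $k+1$. ∎

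**Proof of Theorem 2.1:** We have $\mathbb E\|X_n^Tv_n\|^2=\sigma^2n\operatorname{tr}C_n=O(n)$. Hence $\mathbb EL_n=O(\sqrt n+\lambda_n)=o(\sqrt{n\lambda_n})$, and Markov's inequality gives $P(E_n)\to1$.

Fix $n\ge n_0$ and work on $E_n$. The first bound in (6) gives $\eta_1\le|\beta_j(k)|\le\eta_2$ for all $j\le d$ and all $k$.

Now let $j>d$ and suppose $\beta_j(k)\ne0$. Removal is permanent, so $\beta_j(i)\neq0$ for all $i\le k$. The second bound in (6) gives $1/|\beta_j(i)|\ge4\bar w_j(i)$, and (3) then yields

$$\bar w_j(k)\ge\prod_{i=1}^{k-1}\bigl(1+3q(i)\bigr). \tag{7}$$

On the other hand, $\partial J/\partial\beta_j$ exists and vanishes at $\beta(k)$. With $h=\beta(k)-\beta^*$, this gives

$$\lambda_n\xi_j\bar w_j(k)=2\bigl|(X_n^Tv_n)_j-n(C_nh)_j\bigr|\le\alpha_1\sqrt{n\lambda_n}+2n\xi_jr\le3\xi_j\sqrt{n\lambda_n}.$$

Thus $\bar w_j(k)\le3\sqrt{n/\lambda_n}$.

Since $\sum_i q(i)=\infty$, the product in (7) increases to infinity, so some $k_0$ satisfies (5). For $k\ge k_0$ the two bounds on $\bar w_j(k)$ are incompatible. Therefore $\beta_j(k)=0$ for all $j>d$ and all $k\ge k_0$. ∎
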